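# A Least Markov Property for Partially Observed Stochastic Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Local independence in a partially observed dynamical system is represented by μ-separation in a directed mixed graph (DMG). Mogensen, Malinsky and Hansen gave graphoid properties under which the pairwise Markov property implies the global one, but only for graphs without bidirected edges. We extend their theorem to all DMGs under the same hypotheses. The pairwise statements are replaced by an explicit list of *critical* separations, and every list of single-pair separations that implies the global Markov property must contain this one. With $n$ nodes and districts of size at most $k$, it has at most $n^2\min\{2^{k-1},1.619^n\}$ entries. We apply the result to Itô and event processes, and we prove that no additional axioms can remove the exponential growth, even for Gaussian processes. The DMGs for which one statement per pair suffices can be recognized in polynomial time.

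## 1 INTRODUCTION

A graphical model imposes an independence for every separation in a graph. Pairwise and local Markov properties single out a few of these constraints that imply the rest. For random vectors with hidden variables, Richardson (2003) gave an ordered local Markov property, which was studied further by Kang and Tian (2009) and Jeong et al. (2025). Sadeghi and Lauritzen (2014) showed that, for compositional graphoids and maximal ribbonless graphs, one statement per non-adjacent pair suffices. These results concern symmetric independence.

In a dynamical system the corresponding relation is local independence (Schweder, 1970), which is asymmetric. Didelez (2006, 2008) proved the equivalence of the pairwise and global Markov properties for event processes and directed graphs (DGs). Mogensen, Malinsky and Hansen (2018), henceforth MMH, proved it in their Theorem 8 for all models with certain graphoid properties. Partial observation leads to DMGs (Mogensen and Hansen, 2020), and MMH point out that their pairwise property does not carry over to this class. They obtain the global property for a DMG from a larger DG, and hence from statements about unobserved processes.

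Eichler (2012) and Mogensen and Hansen (2022) treat a different kind of mixed graph, whose additional edges represent correlated noise. Boeken and Mooij (2026) and Kempf et al. (2026) derive global Markov properties from a given stochastic differential equation. To our knowledge, it has remained open which *observable* local independences are needed for the global Markov property of a DMG.

We answer this question exactly under the hypotheses of MMH (Theorem 7). For DGs the answer reduces to their theorem, which our proof does not use. We bound the number of statements required (Theorem 9), and we give lower bounds that hold for actual processes and are therefore independent of any choice of axioms (Theorem 12). Most proofs are placed in the supplementary material.

## 2 A PARTIALLY OBSERVED SYSTEM

Consider the graph

$$\alpha\to\gamma\rightleftarrows\delta\leftrightarrow\beta \tag{1}$$

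with a directed loop at every node. Six separations have a single source, a single target, and all nodes but the source as conditioning set. The node $\alpha$ is separated from each of the other three, $\gamma$ is separated from $\beta$, and both $\beta$ and $\delta$ are separated from $\alpha$.

Let $X_t=\int_0^t\lambda_s\,\mathrm ds+W_t$ on $[0,3]$, where $W$ is a standard Brownian motion and

$$\lambda^\alpha=\lambda^\delta=0,\qquad \lambda^\gamma_t=X^\alpha_1 1_{[1,2)}(t),\qquad \lambda^\beta_t=X^\gamma_2 1_{[2,3]}(t).$$

All six local independences hold. However, (1) also separates $\beta$ from $\alpha$ given $\beta$ alone, and the process violates this statement: given the histories of $X^\alpha$ and $X^\beta$, the mean of $\lambda_2^\beta$ is $X_1^\alpha$.

Theorem 7 will show that these seven statements imply the global Markov property and that the axioms require each of them. The pair $(\alpha,\beta)$ occurs twice in the list.

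## 3 INDEPENDENCE MODELS

An *independence model* $\mathcal I$ over a set $V$ of size $n$ is a collection of triples $\langle A,B\mid C\rangle$ of subsets of $V$. Its *margin* $\mathcal I^O$ consists of its triples of subsets of $O$. We omit braces around singletons and write $S+\delta$ for $S\cup\{\delta\}$.

**Definition 1.** The model $\mathcal I$ is *admissible* if it has the following properties.

- **(A1)** It contains $\langle A,B\mid A\rangle$ and $\langle A,\emptyset\mid C\rangle$.
- **(A2)** If it contains $\langle A,B\mid C\rangle$, then it contains $\langle D,B\mid C\rangle$ and $\langle A,B\mid C\cup D\rangle$ for $D\subseteq A$, and $\langle A\cup D,B\mid C\rangle$ for $D\subseteq C$ (left decomposition, weak union and weak composition).
- **(A3)** It contains $\langle A,B\cup D\mid C\rangle$ if and only if it contains $\langle A,B\mid C\rangle$ and $\langle A,D\mid C\rangle$.
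- **(A4)** Let $A,C_1,C_2,\{\delta\}$ be disjoint and $C=C_1\cup C_2$. If it contains $\langle A,C_1+\delta\mid C+\delta\rangle$, $\langle\delta,C_2\cup A\mid C\cup A\rangle$ and $\langle A,B\mid C+\delta\rangle$, then it contains $\langle A,B\mid C\rangle$ (cancellation).
- **(A5)** If it contains $\langle A,B\mid C\rangle$ and $\langle C,B\mid A\rangle$, then it contains $\langle A\cup C,B\mid A\cap C\rangle$ (left intersection).

These are exactly the hypotheses of MMH's Theorem 8. As in the symmetric theory (Matúš, 1992), it helps to work with *elementary* triples,

$$[\alpha,\beta;S]=\langle\alpha,\beta\mid S\setminus\alpha\rangle,\qquad \alpha\in S\subseteq V,\ \beta\in V.$$

We say that $\langle A,B\mid C\rangle$ *covers* $[\alpha,\beta;S]$ if $\alpha\in A\setminus C$, $\beta\in B$ and $S=A\cup C$.

**Lemma 2.** A model is admissible if and only if it obeys the following rules, where $\alpha\in S$ and $\delta\notin S$.

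- **(R0)** A triple holds if and only if all the elementary triples that it covers hold.
- **(R1)** If $[\alpha,\beta;S+\delta]$ and $[\delta,\beta;S+\delta]$ hold, then so does $[\alpha,\beta;S]$.
- **(R2)** If $[\alpha,\beta;S+\delta]$, $[\alpha,\delta;S+\delta]$ and $[\delta,\alpha;S+\delta]$ hold, and for each $\gamma\in S$ at least one of $[\alpha,\gamma;S+\delta]$ and $[\delta,\gamma;S+\delta]$ holds, then so does $[\alpha,\beta;S]$.

### 3.1 DIRECTED MIXED GRAPHS

A DMG $\mathcal G$ on $V$ has edges $\to$ and $\leftrightarrow$. Cycles, loops and different edges between the same nodes are allowed. A DG has no bidirected edges. We write pa, an and de for parents, ancestors and descendants, counting each node as its own ancestor and descendant. An inner node of a walk is a *collider* if both neighboring edges have heads at it, and a *non-collider* otherwise.

**Definition 3** (μ-separation)**.** A walk from $\alpha\notin C$ to $\beta$ with at least one edge is *μ-connecting given $C$* if it ends with a head at $\beta$, its colliders lie in $\mathrm{an}(C)$, and its non-colliders lie outside $C$. The model $\mathcal I(\mathcal G)$ consists of the triples $\langle A,B\mid C\rangle$ for which no such walk leads from $A$ to $B$.

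The model $\mathcal I(\mathcal G)$ is admissible for every DMG (MMH, Lemmas 5 and 6).

Let $U$ be *ancestral*, meaning $\mathrm{an}(U)=U$, and let $\mathcal G_U$ be the induced subgraph. Its *districts* are the connected components of its bidirected part. For $\beta\in U$ with district $D$, put $\mathrm{fa}_U(\beta)=D\cup\mathrm{pa}(D)$.

A *collider walk* has at least one edge, has only colliders as inner nodes, and ends with a head. Thus its first edge has a head at the second node and all later edges are bidirected. Let $\mathrm{mb}_U(\beta)$ be the set of nodes with a collider walk to $\beta$ in $\mathcal G_U$. This set increases with $U$, and

$$\mathrm{fa}_U(\beta)\setminus\beta\ \subseteq\ \mathrm{mb}_U(\beta)\ \subseteq\ \mathrm{fa}_U(\beta). \tag{2}$$

Let $M_U$ be the undirected graph on $U$ in which two nodes are adjacent if they lie in a common set $\mathrm{fa}_U(\beta)$. We need the following form of the known augmentation criterion (Richardson, 2003; Didelez, 2008; Mogensen and Hansen, 2020). Paths may consist of a single node.

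**Lemma 4.** Let $A\cap C=\emptyset$ and let $U\supseteq A\cup C+\beta$ be ancestral. If no path in $M_U-C$ joins $A$ to $\mathrm{mb}_U(\beta)$, then $\langle A,\beta\mid C\rangle\in\mathcal I(\mathcal G)$. The converse holds when $U=\mathrm{an}(A\cup C+\beta)$.

### 3.2 MARKOV PROPERTIES

A model $\mathcal I$ has the *global Markov property* with respect to $\mathcal G$ if $\mathcal I(\mathcal G)\subseteq\mathcal I$. A list $\mathcal L\subseteq\mathcal I(\mathcal G)$ is *sufficient* for a class of models if every model in the class that contains $\mathcal L$ has this property.

**Definition 5** (Critical triple)**.** A triple $[\alpha,\beta;S]\in\mathcal I(\mathcal G)$ is *critical* if, for every $\delta\notin S$,

$$[\alpha,\delta;S+\delta]\notin\mathcal I(\mathcal G)\quad\text{and}\quad[\delta,\beta;S+\delta]\notin\mathcal I(\mathcal G).$$

In words, each omitted process would look like a mediator from $\alpha$ to $\beta$ if it were added to $S$. Markov equivalent graphs have the same critical triples.

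There is also a graphical description. An *extension* of an ancestral set $S$ is a strongly connected component $K$ of the directed part of $\mathcal G$ such that $K\cap S=\emptyset$ and $S\cup K$ is ancestral. Given $\alpha,\beta\in S$, we call $K$ *mediating* if $K$ meets $\mathrm{mb}_{S\cup K}(\beta)$ and $\alpha\in\mathrm{mb}_{S\cup K}(\kappa)$ for some $\kappa\in K$.

**Lemma 6.** For $[\alpha,\beta;S]\in\mathcal I(\mathcal G)$, the following are equivalent.

(i) The triple is critical.

(ii) It is not the conclusion of an instance of (R1) or (R2) with premises in $\mathcal I(\mathcal G)$.

(iii) The set $S$ is ancestral, $\beta\in S$, and every extension of $S$ is mediating.

If these conditions fail, the instance in (ii) can be chosen with $\beta\in S+\delta$.

Our main result is the following.

**Theorem 7.** Let $\mathcal G$ be any DMG.

(a) An admissible model has the global Markov property with respect to $\mathcal G$ if and only if it contains all critical triples of $\mathcal G$.

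(b) A list $\mathcal L\subseteq\mathcal I(\mathcal G)$ is sufficient for the admissible models if and only if every critical triple is covered by a member of $\mathcal L$. In particular, the critical triples form the least sufficient list of elementary triples.

(c) Suppose that $\mathcal I$ obeys (R0). The equivalence in (a) holds for every margin $\mathcal I^O$ and every DMG on $O$ if and only if $\mathcal I$ obeys (R1) and (R2) whenever $\beta\in S+\delta$.

In a DG we have $\mathrm{mb}_U(\beta)=\mathrm{pa}(\beta)$, so no extension is mediating. The critical triples are then $[\alpha,\beta;V]$ with $\alpha\notin\mathrm{pa}(\beta)$, and (a) becomes MMH's Theorem 8. In (1), the only critical triple with $S\ne V$ is $[\alpha,\beta;\{\alpha,\beta\}]$, with mediating extension $\{\gamma,\delta\}$. Without feedback the list has a simpler description.

**Corollary 8.** If the only directed cycles of $\mathcal G$ are loops, then $[\alpha,\beta;S]$ is critical if and only if $S\setminus\alpha$ is an inclusion-maximal subset of $V\setminus\alpha$ that μ-separates $\beta$ from $\alpha$.

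Let $k$ be the size of the largest district of $\mathcal G$ and let $\varphi=(1+\sqrt5)/2$. Write $\partial D$ for the set of nodes outside $D$ with a bidirected edge to $D$.

**Theorem 9.** If $[\alpha,\beta;S]$ is critical and $D$ is the district of $\beta$ in $\mathcal G_S$, then

$$S=V\setminus\mathrm{de}(\partial D). \tag{3}$$

Each ordered pair $(\alpha,\beta)$ has at most $\min\{2^{k-1},\varphi^n\}$ critical triples.

The first bound is attained by the graph $\alpha\to\gamma_i\rightleftarrows\delta_i\leftrightarrow\beta$, $1\le i<k$, where any collection of the components $\{\gamma_i,\delta_i\}$ may be omitted from $S$. The second extends the bound of Fomin and Villanger (2012) on minimal separators, and we adapt their idea of counting from the smaller side.

Left intersection can be dropped if one uses a list modeled on those of Richardson (2003) and Jeong et al. (2025).

**Proposition 10.** A model satisfying (A1)–(A4) has the global Markov property if and only if it contains $\langle S,\beta\mid\mathrm{mb}_S(\beta)\rangle$ for all $\beta$ and all ancestral $S\ni\beta$ satisfying (3). There are at most $n2^{k-1}$ such triples.

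## 4 LOCAL INDEPENDENCE

Let $X$ and $\lambda$ be càdlàg processes on $[0,T]$ with coordinates indexed by $V$, and let $\lambda$ be integrable. Let $\mathcal E_t^A$ be the completed σ-algebra generated by $X^A$ up to time $t\wedge T$, and put $\mathcal F_t^A=\bigcap_{s>t}\mathcal E_s^A$. The *local independence model* $\mathcal I(X,\lambda)$ contains $\langle A,B\mid C\rangle$ if $E(\lambda_t^\beta\mid\mathcal F_t^{A\cup C})$ has an $\mathcal F_t^C$-adapted version for each $\beta\in B$.

Following MMH, we say that $P$ *λ-factorizes* if, for all $A$ and $t$, it has a positive density proportional to $\prod_{\alpha\in A}\Psi_t^{A,\alpha}$ relative to a probability measure $Q_t^A$ under which the coordinates in $A$ are independent up to time $t$. Here $\Psi_t^{A,\alpha}$ is a functional, not depending on $A$, of the histories of $X^\alpha$ and of $s\mapsto E(\lambda_s^\alpha\mid\mathcal F_s^A)$.

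MMH prove in their Lemma 11 that (A1)–(A3) always hold, and that (A5) holds if $\mathcal F_t^A\cap\mathcal F_t^C=\mathcal F_t^{A\cap C}$ for all $A,C,t$. Their Theorem 14 gives (A4) under λ-factorization.

**Corollary 11.** Suppose that $P$ λ-factorizes, and let $\mathcal G$ be a DMG on $O\subseteq V$. Then $\mathcal I(X,\lambda)^O$ has the global Markov property with respect to $\mathcal G$ if and only if it contains the critical triples of $\mathcal G$.

*Proof.* The measure $Q=Q_T^V$ is equivalent to $P$ and makes the coordinates independent. A bounded variable $Y$ that is measurable for both $\mathcal E_s^A$ and $\mathcal E_s^C$ therefore satisfies

$$Y=E_Q(Y\mid\mathcal E_s^C)=E_Q(Y\mid\mathcal E_s^{A\cap C}).$$

Intersecting over $s>t$ gives the condition for (A5). The model and its margins are thus admissible, and Theorem 7 applies. □

### 4.1 ITÔ PROCESSES

Let $X_t=\int_0^t\lambda_s\,\mathrm ds+W_t$, where $W$ is a standard Brownian motion in a filtration to which $\lambda$ is adapted. The drift may depend on unobserved processes. If it is bounded, then $P$ λ-factorizes by MMH's Proposition 15 and Novikov's criterion.

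Processes obey rules beyond (A1)–(A5), so one might hope for much shorter lists. The next theorem limits what any such rules can achieve. It allows lists of arbitrary triples.

**Theorem 12.**

(a) Let $\mathcal G$ have only bidirected edges, including all bidirected loops. If $\mathcal L$ is sufficient for Itô processes with bounded drift, then $\mathcal G$ has at most $n^2|\mathcal L|$ critical triples. For each $m\ge1$ there is such a graph on $3m+2$ nodes that forces $|\mathcal L|\ge3^m$.

(b) For each $m\ge1$ there is a DMG on $6m+2$ nodes for which every list sufficient for Gaussian Itô processes has at least $3^m$ members. The same holds for lists sufficient for the separation models $\mathcal I(\mathcal H)$ of DMGs $\mathcal H$.

Hence no axioms that are valid for μ-separation, composition included, give a Markov property of polynomial length for all DMGs. This contrasts with the theorem of Sadeghi and Lauritzen (2014).

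### 4.2 EVENT PROCESSES

Intensities often vanish, for instance after an absorbing event. Proposition 10 covers this case when combined with the likelihood factorization used by Didelez (2008).

**Proposition 13.** Let $X$ be a multivariate counting process with $X_0=0$, no simultaneous jumps, and intensity $\lambda$ satisfying $E\int_0^T\lambda_t^\gamma\,\mathrm dt<\infty$ for all $\gamma$. Then $\mathcal I(X,\lambda)$ satisfies (A1)–(A4), so Proposition 10 applies to each of its margins.

## 5 ALGORITHMS

By Theorem 7(b), one elementary triple per ordered pair suffices for the admissible models exactly when no pair has two critical triples. In this case we say that $\mathcal G$ *admits a pairwise Markov property*.

**Proposition 14.**

(a) One can decide in polynomial time whether a DMG admits a pairwise Markov property.

(b) One can list the critical triples of $\mathcal G$, and decide whether $\mathcal I(\mathcal G)\subseteq\mathcal I(\mathcal H)$ for another DMG $\mathcal H$ on $V$, in time $n^{O(1)}\min\{2^k,\varphi^n\}$.

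Applying (b) in both directions decides Markov equivalence, a coNP-complete problem (Mogensen, 2023), without examining all $2^n$ conditioning sets.

## 6 CONCLUSION AND DISCUSSION

The equivalence theorem of MMH extends to every DMG once the pairwise statements are replaced by the critical triples. These involve observed processes only, and under the same axioms none of them can be omitted.

Two questions remain. First, exact minimality is relative to (A1)–(A5). Further rules, such as left contraction, may shorten the list for particular graphs, and we have not determined the shortest list valid for processes for every DMG. Second, the base of the worst-case growth rate lies between $3^{1/3}$ and $\varphi$. For bidirected graphs, finding it is the problem of counting minimal separators, where a slightly better lower bound is known (Gaspers and Mackenzie, 2015).

# SUPPLEMENTARY MATERIAL

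## A PROOFS OF LEMMAS 2 AND 4

*Proof of Lemma 2.* Let $\mathcal I$ be admissible. A triple implies those it covers by (A3), left weak union and left decomposition.

For the other half of (R0), put $S=A\cup C$ and fix $\beta\in B$. Weak composition gives $\langle S,\beta\mid S\setminus\alpha\rangle$ for each $\alpha\in A\setminus C$. If $\langle S,\beta\mid C_1\rangle$ and $\langle S,\beta\mid C_2\rangle$ hold with $C_1\cup C_2=S$, then left decomposition and (A5) give $\langle S,\beta\mid C_1\cap C_2\rangle$. Starting from $\langle S,\beta\mid S\rangle$, we can therefore remove the nodes of $A\setminus C$ from the conditioning set one at a time. This yields $\langle S,\beta\mid C\rangle$, and (A1)–(A3) give $\langle A,B\mid C\rangle$.

By (R0), the premises of (R1) give $\langle\{\alpha,\delta\},\beta\mid S\setminus\alpha\rangle$, and left decomposition gives the conclusion. Rule (R2) is (A4) with $A=\{\alpha\}$ and $C=S\setminus\alpha$, where $C_1$ consists of those $\gamma\in C$ for which $[\alpha,\gamma;S+\delta]$ holds.

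Conversely, assume the three rules. In every axiom other than left decomposition and (A4), each elementary triple covered by the conclusion is covered by a premise. These axioms follow from (R0). Removing a node $\delta$ from $A$ changes no covered triple if $\delta\in C$, and is justified by (R1) otherwise. Finally, (A4) follows by applying (R2) with $S=A\cup C$ to each $\alpha\in A$ and $\beta\in B$. □

*Proof of Lemma 4.* Every node on a μ-connecting walk from $A$ to $\beta$ is an ancestor of an endpoint or a collider, so the walk lies in $U$. Cut it at its non-colliders. The two ends of each piece lie in a common set $\mathrm{fa}_U(\gamma)$, and the last piece starts in $\mathrm{mb}_U(\beta)$. The starting points of the pieces lie outside $C$ and so yield a path of the excluded kind.

Conversely, let $U=\mathrm{an}(A\cup C+\beta)$ and suppose that such a path exists. Nodes adjacent in $M_U$ are joined in $\mathcal G_U$ by a walk whose inner nodes are colliders. Concatenate these walks and append a collider walk to $\beta$. We get a walk in $\mathcal G_U$ from $A$ to $\beta$ that ends with a head and has no non-collider in $C$.

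Among such walks, take one with the fewest occurrences of colliders outside $\mathrm{an}(C)$. If $\gamma$ is such an occurrence, a directed path avoiding $C$ leads from $\gamma$ to $A$ or to $\beta$. In the first case, replace the part of the walk before $\gamma$ by the reverse of this path. In the second, replace the part after $\gamma$ by the path. Either change preserves the stated properties and lowers the count, also when the path is trivial. The count is therefore zero, and the walk is μ-connecting. □

## B PROOF OF THEOREM 7

We use three facts about an ancestral set $S$ and an extension $K$.

**(E1)** Every $\delta\notin S$ is a descendant of some extension. Indeed, take a component in $\mathrm{an}(\delta)\setminus S$ that has no parent in any other such component.

**(E2)** No node of $K$ has a child in $S$. Hence, if $\mathrm{fa}_{S\cup K}(\gamma)$ meets $K$, then so does the district of $\gamma$ in $\mathcal G_{S\cup K}$.

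**(E3)** If $\alpha\in S\setminus\mathrm{mb}_S(\beta)$ and $\alpha\in\mathrm{mb}_{S\cup K}(\beta)$, then $K$ is mediating. Indeed, a collider walk from $\alpha$ to $\beta$ must have an inner node in $K$, and it splits there into two collider walks.

*Proof of Lemma 6.* (i) ⇒ (ii). Rule (R1) has the premise $[\delta,\beta;S+\delta]$, and (R2) has the premise $[\alpha,\delta;S+\delta]$.

(ii) ⇒ (iii). Suppose that (iii) fails, and put $C=S\setminus\alpha$. We first find an ancestral set $U\supsetneq S$ containing $\beta$ such that

$$\text{no path in }M_U-C\text{ joins }\alpha\text{ to }\mathrm{mb}_U(\beta). \tag{4}$$

If $\mathrm{an}(S+\beta)\ne S$, then $U=\mathrm{an}(S+\beta)$ works by Lemma 4. Otherwise $S$ is ancestral and contains $\beta$, Lemma 4 gives $\alpha\notin\mathrm{mb}_S(\beta)$, and some extension $K$ is not mediating. Take $U=S\cup K$. A trivial path is excluded by (E3). A non-trivial path has its second and last nodes in $K$. Its last node shows that $K$ meets $\mathrm{mb}_U(\beta)$. Its first edge shows, by (E2) and (2), that $\alpha\in\mathrm{mb}_U(\kappa)$ for some $\kappa\in K$. Then $K$ would be mediating, so (4) holds.

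Choose $\delta\in U\setminus S$, taking $\delta=\beta$ if $\beta\notin S$. Let $R_\alpha$ and $R_\delta$ be the components of $\alpha$ and $\delta$ in $M_U-C$. For $\nu\in\{\alpha,\delta\}$ and $\gamma\in U$, Lemma 4 gives

$$R_\nu\cap\mathrm{mb}_U(\gamma)=\emptyset\ \Longrightarrow\ [\nu,\gamma;S+\delta]\in\mathcal I(\mathcal G), \tag{5}$$

because the conditioning set on the right contains $C$. In particular, (4) gives $[\alpha,\beta;S+\delta]\in\mathcal I(\mathcal G)$.

If $R_\alpha=R_\delta$, then also $[\delta,\beta;S+\delta]\in\mathcal I(\mathcal G)$, and (R1) applies. Otherwise each set $\mathrm{fa}_U(\gamma)$, being complete in $M_U$, misses one of the two components. It misses $R_\alpha$ when $\gamma=\delta$ and $R_\delta$ when $\gamma=\alpha$. By (2) and (5), all premises of (R2) lie in $\mathcal I(\mathcal G)$. Thus (ii) fails, with $\beta\in S+\delta$.

(iii) ⇒ (i). Let $\delta\notin S$ and $U=\mathrm{an}(S+\delta)$. By (E1), some extension $K$ consists of ancestors of $\delta$. Since $K$ is mediating, there are $\kappa,\kappa'\in K$ with $\alpha\in\mathrm{mb}_U(\kappa)$ and $\kappa'\in\mathrm{mb}_U(\beta)$. Directed paths from $K$ to $\delta$ avoid $S$ and are paths in $M_U$.

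Such a path from $\kappa'$ joins $\delta$ to $\mathrm{mb}_U(\beta)$ in $M_U-S$. Hence $[\delta,\beta;S+\delta]\notin\mathcal I(\mathcal G)$ by Lemma 4.

If $\kappa=\delta$, then $\alpha\in\mathrm{mb}_U(\delta)$. If not, follow the edge of $M_U$ from $\alpha$ to $\kappa$ and then a directed path towards $\delta$, stopping at the node just before $\delta$. In both cases $\alpha$ is joined to $\mathrm{mb}_U(\delta)$ by a path avoiding $(S\setminus\alpha)+\delta$. Hence $[\alpha,\delta;S+\delta]\notin\mathcal I(\mathcal G)$. □

*Proof of Theorem 7.* (a) Critical triples belong to $\mathcal I(\mathcal G)$, which gives one direction. For the other we use downward induction, as in the classical undirected case (Lauritzen, 1996). Suppose that $\mathcal I$ contains the critical triples, and let $[\alpha,\beta;S]\in\mathcal I(\mathcal G)$ be non-critical. By Lemma 6 it follows by (R1) or (R2) from elementary triples of $\mathcal I(\mathcal G)$ on a larger set $S+\delta$. By downward induction on $|S|$, all elementary triples of $\mathcal I(\mathcal G)$ lie in $\mathcal I$. Now (R0) gives $\mathcal I(\mathcal G)\subseteq\mathcal I$.

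(b) A list that covers every critical triple is sufficient by (R0) and (a). Suppose that a critical triple $\tau$ is not covered, and let $\mathcal I$ consist of the triples of $\mathcal I(\mathcal G)$ that do not cover $\tau$. This model obeys (R0), and its elementary triples are those of $\mathcal I(\mathcal G)$ other than $\tau$. Any conclusion of (R1) or (R2) with premises in $\mathcal I$ belongs to $\mathcal I(\mathcal G)$, and it differs from $\tau$ by Lemma 6. So $\mathcal I$ is admissible by Lemma 2. It contains $\mathcal L$ but not $\tau$.

(c) The proof of (a) needs only (R0) and instances with $\beta\in S+\delta$, and these rules pass to margins.

Conversely, take such an instance with premises in $\mathcal I$, and put $O=S+\delta$. Define a DG $\mathcal D$ on $O$ by including $\gamma\to\gamma'$ exactly when $[\gamma,\gamma';O]\notin\mathcal I$. Its critical triples are the triples $[\gamma,\gamma';O]$ of $\mathcal I^O$, so $\mathcal I(\mathcal D)\subseteq\mathcal I^O$ by assumption. The premises lie in the admissible model $\mathcal I(\mathcal D)$. Hence so does the conclusion, which therefore lies in $\mathcal I$. □

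## C REMAINING PROOFS, SECTION 3

*Proof of Corollary 8.* If $[\alpha,\beta;S]\in\mathcal I(\mathcal G)$ is not critical, Lemma 6 gives $[\alpha,\beta;S+\delta]\in\mathcal I(\mathcal G)$ for some $\delta\notin S$.

If it is critical and $S'\supsetneq S$, then $U=\mathrm{an}(S')$ contains a mediating extension $\{\kappa\}$ by (E1). By (E2), a bidirected path in $S+\kappa$ joins $\kappa$ to $\beta$. Appending it to a collider walk from $\alpha$ to $\kappa$ shows that $\alpha\in\mathrm{mb}_U(\beta)$. Lemma 4 gives $[\alpha,\beta;S']\notin\mathcal I(\mathcal G)$. □

*Proof of Theorem 9.* The set $\partial D$ is disjoint from $S$, and so is $\mathrm{de}(\partial D)$ because $S$ is ancestral. For each extension $K$, (E2) gives a bidirected path from $\beta$ to $K$ within $S\cup K$. Its first node in $K$ belongs to $\partial D$, so $K\subseteq\mathrm{de}(\partial D)$. Now (E1) proves (3).

Thus $D$ determines $S$, and there are at most $2^{k-1}$ choices of $D$. If $\alpha=\beta$, then $\beta\notin\mathrm{mb}_S(\beta)$ forces $D=\{\beta\}$, leaving one choice.

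Let $\alpha\ne\beta$. Form an undirected graph $\Gamma$ from the bidirected edges of $\mathcal G$ and the edges from $\alpha$ to its children. Let $A$ be the component of $\alpha$ in $\Gamma_S$, and let $\partial_\Gamma A$ be the set of its outside neighbors in $\Gamma$. This set is disjoint from $S$. Collider walks from $\alpha$ follow edges of $\Gamma$, so every extension meets $\partial_\Gamma A$. As before,

$$S=V\setminus\mathrm{de}(\partial_\Gamma A).$$

A path from $\alpha$ to $\beta$ in $\Gamma_S$ would give a collider walk, so $A\cap D=\emptyset$. The smaller of these two sets, say $Y$, and its corresponding boundary $Z$ therefore satisfy

$$2|Y|+|Z|\le n. \tag{6}$$

It remains to count, in a fixed undirected graph, the connected sets $Y$ that contain a given root and satisfy (6). Keep the root, and keep every other node independently with probability $\varphi^{-2}=1-\varphi^{-1}$. The component of the root equals $Y$ with probability

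$$\varphi^{-2(|Y|-1)-|Z|}\ge\varphi^{2-n}.$$

These events are disjoint, so there are at most $\varphi^{n-2}$ such sets. The two roots together give at most $2\varphi^{n-2}<\varphi^n$ choices of $S$. □

*Proof of Proposition 10.* The listed triples are separations by Lemma 4, and each is determined by $\beta$ and $D$. Suppose that $\mathcal I$ contains them.

Let $U$ be ancestral, and let $D$ be the district of $\beta\in U$ in $\mathcal G_U$. The set $S$ given by (3) is ancestral, contains $U$, and gives $\beta$ the same district. Hence $\mathrm{mb}_S(\beta)=\mathrm{mb}_U(\beta)$, and left decomposition yields $\langle U,\beta\mid\mathrm{mb}_U(\beta)\rangle\in\mathcal I$.

Fix $U$. We claim that $\langle A,\beta\mid C\rangle\in\mathcal I$ whenever $\beta\in U$, the sets $A,C\subseteq U$ are disjoint, and no path in $M_U-C$ joins $A$ to $\mathrm{mb}_U(\beta)$. We use downward induction on $|A\cup C|$. If $A\cup C=U$, then $\mathrm{mb}_U(\beta)\subseteq C$ and (A2) applies. Otherwise choose $\delta\in U\setminus(A\cup C)$.

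If $\delta$ is joined to $A$ in $M_U-C$, induction gives $\langle A+\delta,\beta\mid C\rangle$, and left decomposition finishes the step. If not, no set $\mathrm{fa}_U(\gamma)$ is joined to both $A$ and $\delta$ in that graph. For every $\gamma\in U$, induction then gives $\langle A,\gamma\mid C+\delta\rangle$ or $\langle\delta,\gamma\mid C\cup A\rangle$. The first holds for $\gamma\in\{\beta,\delta\}$ and the second for $\gamma\in A$. The claim follows from (A3) and (A4).

Given $\langle A,B\mid C\rangle\in\mathcal I(\mathcal G)$, apply Lemma 4 and the claim to $A\setminus C$ and each $\beta\in B$, with $U=\mathrm{an}(A\cup C+\beta)$. Then use (A1)–(A3). □

## D PROOFS, SECTION 4

Identities between conditional expectations that hold for $\mathcal E_s$ at all times $s$ pass to $\mathcal F_t$ by backward martingale convergence. We use this below without further comment.

*Proof of Theorem 12(a).* Let $[\alpha,\beta;S]$ be critical. The loops force $\alpha\ne\beta$. Let $D_\alpha$ and $D_\beta$ be the districts of these nodes in $\mathcal G_S$, and put $J=D_\alpha\cup D_\beta$. The two districts are distinct, and by Lemma 6 every node outside $S$ is adjacent to both. On $[0,2]$, set

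$$\eta=\prod_{\gamma\in J}\operatorname{sign}(W_1^\gamma),\qquad\lambda_t^\beta=\eta\,1_{[1,2]}(t),$$

and let all other drifts vanish. If $J\not\subseteq F$, then $\eta$ is independent of $W^F$. Hence, for $t\ge1$,

$$E(\eta\mid\mathcal F_t^F)=\begin{cases}\eta,&J\subseteq F,\\ E(\eta\mid\mathcal F_t^{F\cap\{\beta\}}),&J\not\subseteq F.\end{cases}$$

The two conditional laws of $X^\beta$ given $\eta$ are equivalent, so $X^\beta$ does not determine $\eta$. The process therefore violates $[\alpha,\beta;S]$, and it must violate some $\langle A,B\mid C\rangle\in\mathcal L$.

Put $F=A\cup C$. We have $\beta\in B$, and the loop at $\beta$ gives $\beta\notin A\setminus C$. The display then shows that $J\subseteq F$ and that some $\alpha'\in J$ lies outside $C$. By (R0), $[\alpha',\beta;F]\in\mathcal I(\mathcal G)$, so $\alpha'$ and $\beta$ are disconnected in $\mathcal G_F$. This forces $F\subseteq S$. Consequently $D_\beta$ is the district of $\beta$ in $\mathcal G_F$, and by (3) the violated member of $\mathcal L$ determines $S$. Each ordered pair thus has at most $|\mathcal L|$ critical triples.

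For the last assertion, join $\alpha$ and $\beta$ by $m$ internally disjoint bidirected paths with three inner nodes each. Omitting one inner node from every path gives $3^m$ critical triples. □

*Proof of Theorem 12(b).* The nodes of $\mathcal G$ are $\alpha$, $\beta$, and $u_x,v_x$ for the cells $x$ of an $m\times3$ array. The edges are

- $\alpha\to u_x$, $\ \beta\to u_x$, $\ u_x\rightleftarrows v_x$ and $v_x\leftrightarrow\beta$ for all $x$;
- $\beta\leftrightarrow\beta$, and $u_x\leftrightarrow u_y$ for all $x,y$, including $x=y$;
- $u_x\leftrightarrow v_y$ for distinct $x,y$ in the same row.

Choose one cell in each row. Call the chosen $u$-nodes $w_1,\dots,w_m$, and put $N=\{w_1,\dots,w_m,\beta\}$. Let $S$ consist of $\alpha$, $\beta$ and the chosen $u$- and $v$-nodes. The graph has three properties.

**(G1)** $[\alpha,\beta;S]\in\mathcal I(\mathcal G)$, since $S$ is ancestral and $\mathrm{mb}_S(\beta)=S\setminus\alpha$.

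**(G2)** If $\gamma\in N+\alpha$, $\gamma'\in N$ and $(\gamma,\gamma')\ne(\alpha,\beta)$, then no $C\not\ni\gamma$ separates $\gamma'$ from $\gamma$. A single edge connects each pair other than $(u_x,\beta)$. For that pair, use $u_x\to v_x\leftrightarrow\beta$ if $v_x\in C$, and $u_x\leftarrow v_x\leftrightarrow\beta$ otherwise.

**(G3)** If $C\not\ni\alpha$ contains distinct $u_x,u_y$ from one row, then $\alpha\to u_x\leftrightarrow v_y\leftrightarrow\beta$ is μ-connecting given $C$.

Let $\xi_0=W_1^\alpha$, and let $\xi_1,\dots,\xi_m$ be the values at time 1 of further independent, unobserved Brownian motions. Define a Gaussian Itô process on $[0,3]$ by

$$\lambda_t^{w_i}=(\xi_{i-1}-\xi_i)1_{[1,2)}(t),\qquad\lambda_t^\beta=\xi_m1_{[2,3]}(t),$$

with all other drifts zero. Its model also has three properties.

**(P1)** $\langle A,\gamma'\mid C\rangle$ holds unless $\gamma'\in N$ and $A\setminus C$ meets $N+\alpha$. Indeed, the drifts vanish outside $N$, and the coordinates outside $N+\alpha$ are independent of $(\xi,X^{N+\alpha})$.

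**(P2)** If $(A\setminus C)\cap(N+\alpha)=\{\alpha\}$ and some $w_i\notin C$, then $\langle A,\beta\mid C\rangle$ holds. Indeed, $w_i\notin A\cup C$, and $(X^\alpha,(X^{w_j})_{j<i})$ is independent of $(\xi_m,X^\beta,(X^{w_j})_{j>i})$.

**(P3)** $[\alpha,\beta;S]$ fails. Given $X^N$ up to a time $t\ge2$, the vector $\xi$ is Gaussian with precision matrix

$$\Pi_t=I+\sum_{i=1}^m(e_{i-1}-e_i)(e_{i-1}-e_i)^\top+(t-2)e_me_m^\top.$$

This matrix is tridiagonal with entries $-1$ next to the diagonal, so $(\Pi_t^{-1})_{0m}=1/\det\Pi_t\ne0$. Observing $X^\alpha$ reveals $\xi_0$ and nothing further about $\xi$. It therefore changes the conditional mean of $\xi_m$ by a non-degenerate variable. Both conditional means are continuous in $t$, so the same is true for the right-continuous filtrations.

By (G1) and (P3), the process violates some member $\langle A,B\mid C\rangle$ of any sufficient list. By (P1) and (G2), the failing target is $\beta$ and $(A\setminus C)\cap(N+\alpha)=\{\alpha\}$. By (P2), $C$ contains all the $w_i$. By (G3), this member cannot serve for a second choice of cells. There are $3^m$ choices.

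The separation model of $\alpha\to w_1\leftrightarrow\cdots\leftrightarrow w_m\leftrightarrow\beta$, with all other nodes isolated, also satisfies (P1)–(P3). The same argument gives the last assertion. □

*Proof of Proposition 13.* Only (A4) needs proof. Assume its premises, and put $F=A\cup C+\delta$. In the filtration $\mathcal F^F$, coordinate $\gamma\in F$ has intensity $E(\lambda_t^\gamma\mid\mathcal F_t^F)$. Intensities are determined only $\mathrm dt\otimes P$-almost everywhere. By the first two premises, we may therefore choose this intensity as a predictable functional $\ell^\gamma$ of $X^{C+\delta}$ for $\gamma\in C_1+\delta$, and of $X^{C\cup A}$ for $\gamma\in C_2\cup A$.

The likelihood formula for non-explosive point processes (Jacod, 1975) states that the law of $X^F$ on $[0,s]$ has density

$$\prod_{\gamma\in F}\Big(\exp\Big\{\int_0^s(1-\ell_r^\gamma)\,\mathrm dr\Big\}\prod_{r\le s:\,\Delta X_r^\gamma=1}\ell_r^\gamma\Big)$$

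relative to independent unit-rate Poisson processes. It does not require positive intensities. This density is a function of $X^{C+\delta}$ times a function of $X^{C\cup A}$. Hence $\mathcal E_s^A$ and $\mathcal E_s^\delta$ are conditionally independent given $\mathcal E_s^C$.

For $\beta\in B$, the third premise says that $Y=E(\lambda_t^\beta\mid\mathcal F_t^F)$ is $\mathcal F_t^{C+\delta}$-measurable. Thus $E(Y\mid\mathcal E_s^{A\cup C})=E(Y\mid\mathcal E_s^C)$ for $s>t$. Letting $s\downarrow t$ gives

$$E(\lambda_t^\beta\mid\mathcal F_t^{A\cup C})=E(Y\mid\mathcal F_t^{A\cup C})=E(Y\mid\mathcal F_t^C).\qquad\square$$

## E PROOFS, SECTION 5

*Proof of Proposition 14.* (a) Fix $(\alpha,\beta)$. Call $S$ *separating* if it is ancestral, contains both nodes, and has $\alpha\notin\mathrm{mb}_S(\beta)$. Call it *critical* if $[\alpha,\beta;S]$ is. By Lemmas 4 and 6, the critical sets are the separating sets whose extensions are all mediating.

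Starting from a separating set $S$, add non-mediating extensions for as long as possible. The set remains separating by (E3), and a mediating extension remains mediating as the set grows. In polynomial time we reach a critical set $S^\uparrow\supseteq S$ that avoids every mediating extension of $S$.

If $\mathrm{an}(\{\alpha,\beta\})$ is not separating, there is no critical set. Otherwise let $S^*=\mathrm{an}(\{\alpha,\beta\})^\uparrow$. We claim that a second critical set exists if and only if one of the following holds:

1. $\mathrm{an}(\{\alpha,\beta,\delta\})$ is separating for some $\delta\notin S^*$.
2. For some strongly connected component $K\subseteq S^*$, the set $S^*\setminus\mathrm{de}(K)$ is separating and has $K$ as a mediating extension.

The procedure above produces a critical set containing $\delta$ in the first case, and one avoiding $K$ in the second.

Conversely, let $S\ne S^*$ be critical. If there is some $\delta\in S\setminus S^*$, then condition 1 holds by monotonicity of mb. Otherwise $S\subsetneq S^*$, and (E1) gives an extension $K\subseteq S^*$ of $S$, which is mediating. Since $S\subseteq S^*\setminus\mathrm{de}(K)\subseteq S^*$, monotonicity gives condition 2. Both conditions can be checked in polynomial time.

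(b) For the bound $2^k$, run through the subsets $D$ of the district of $\beta$ and test the sets (3).

For the bound $\varphi^n$, generate the sets $Y$ in the proof of Theorem 9 by growing them from the root. Branch on whether one undecided neighbor goes into $Y$ or into $Z$, and abandon a branch when (6) fails. The surviving branches at each of the at most $n$ depths describe disjoint events of probability at least $\varphi^{2-n}$ in the random experiment of that proof. The search tree therefore has $O(n\varphi^n)$ nodes. Each candidate $V\setminus\mathrm{de}(Z)$ is tested in polynomial time.

Finally, $\mathcal I(\mathcal H)$ is admissible. By Theorem 7 it contains $\mathcal I(\mathcal G)$ exactly when it contains the listed triples, and Lemma 4 decides each of these in polynomial time. □
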